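\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\KA}{\mathit{KA}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\lea}{\preccurlyeq}
\newcommand{\eqa}{\asymp}

\title{Sequences for which Levin's mutual information equals the drop in prefix complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information in an infinite sequence $\beta$ about a string $u$ can be measured by Levin's mutual information of 1974 or by the difference $K(u)-K^\beta(u)$. Vereshchagin showed that the two agree when $\beta$ computes the Halting problem $0'$. We ask for which $\beta$ they agree, up to a constant depending on $\beta$. For enumerable $\beta$ we prove a dichotomy: they agree if and only if $K^\beta=K+O(1)$ or $K^\beta=K^{0'}+O(1)$. It follows from a gap theorem that does not assume enumerability. For $\beta$ of PA degree they agree if and only if adding $0'$ to the oracle changes $K^\beta$ by at most a constant. They agree for every sequence that computes the a priori complexity of its own prefixes up to a constant, and hence almost everywhere, but only on a meager set. Finally, they agree for all sequences that compute $\rho$ if and only if $\rho$ computes $0'$.
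\end{abstract}

\section{Two measures of information about a finite string}

\begin{definition}[\cite{levin74}]\label{def-levin}
The mutual information of infinite binary sequences $\alpha,\beta$ is
$$
I(\alpha:\beta)=\log\sum_{x,y}2^{K(x)+K(y)-K(x,y)-K^\alpha(x)-K^\beta(y)}.
$$
\end{definition}

Our conventions are these:
\begin{itemize}
\item $x,y,u$ range over binary strings, which we identify with natural numbers. Angle brackets denote computable encodings of tuples. Logarithms are binary.
\item $K$ is prefix complexity and $K^\beta$ is prefix complexity with oracle $\beta$. A \emph{$\beta$-program} is a program on which the universal self-delimiting machine halts with oracle $\beta$. Its \emph{use} is the largest position of $\beta$ that it queries (0 if there are no queries).
\item $\beta_{1:n}$ consists of the first $n$ bits of $\beta$. Sets of positive integers, including the Halting problem $0'$, are identified with their characteristic sequences.
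\item $\tilde u$ is the infinite sequence $0^{|u|}1u000\ldots$
\item Constants in $O(1)$ may depend on the infinite sequences under discussion, but not on strings or numbers.
\end{itemize}

There are two ways to say how much $\beta$ knows about $u$. One is $I(\tilde u:\beta)$, which obeys the conservation inequalities \cite{levin74,ver}. The other is the number of bits that $\beta$ saves in describing $u$:
$$
J(u:\beta)=K(u)-K^\beta(u).
$$

\begin{definition}
A sequence $\beta$ is \emph{exact} if $I(\tilde u:\beta)=J(u:\beta)+O(1)$ for all $u$.
\end{definition}

Vereshchagin \cite[Theorem 4]{ver} proved that $J(u:\beta)\le I(\tilde u:\beta)+O(1)$, that no single constant gives the opposite inequality for all $\beta$, and that every sequence computing $0'$ is exact. Inexact sequences exist by Levin's theorem on forbidden information, together with a remark of Bienvenu reported there \cite[Section 4]{forbidden}. Which sequences are exact, and how much of the Halting problem does exactness require? We have not found this question in the literature.

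Recall that $\beta$ is \emph{low for $K$} if $K^\beta=K+O(1)$. We say that $\beta$ \emph{absorbs $0'$} if $K^{\pair{\beta,0'}}=K^\beta+O(1)$. Each of these properties easily implies exactness. Our main result (Theorem~\ref{th-ce}) is that an enumerable set can be exact for no other reason. Thus among enumerable sets the two measures agree for the weakest and the strongest compressors, and for nothing in between. We also determine the exact sequences of PA degree (Theorem~\ref{th-pa}), the exact sequences with $I(\beta:\beta)<\infty$, and the Turing cones of exact sequences (Theorem~\ref{th-last}). For arbitrary sequences we obtain a sufficient condition (Theorem~\ref{th-suff}), a necessary condition (Theorem~\ref{th-gap}), and the following elementary criterion. Let $y^*$ denote $\pair{y,K(y)}$.

\begin{theorem}\label{th-crit}
For every sequence $\beta$ the following are equivalent:
(a) $\beta$ is exact.
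(b) For every algorithm $A$ there is $c$ such that $J(A(x):\beta)\le J(x:\beta)+c$ whenever $A(x)$ is defined.
(c) $K^\beta(y^*)\le K^\beta(y)+O(1)$ for all $y$.
\end{theorem}

For $\beta=0'$ property (b) was proved by Epstein \cite[Theorem 4]{epstein}. This proof and the later ones rely on the facts below. Items 1--4 can be found in \cite{suv}.
\begin{enumerate}
\item Let $m(x)=2^{-K(x)}$, $m(x|y)=2^{-K(x|y)}$ and $m^\beta(x)=2^{-K^\beta(x)}$. We write $\lea$ and $\eqa$ for inequality and equality up to a constant factor. If $f\ge0$ is lower semicomputable with oracle $\beta$ and has a finite sum, then $f\lea m^\beta$. The same holds without an oracle. By $m_s$ we denote computable, rational, finitely supported approximations increasing to $m$.
\item\label{f-marg} $\sum_x m(x,y)\eqa m(y)$. The same holds for any component of tuples of a fixed length.
\item\label{f-sym} $K(x,y)=K(y)+K(x|y^*)+O(1)$. Since a shortest program for $y$ yields $y^*$, it follows that $m(x,y^*)\eqa m(x,y)$ and $m(y^*)\eqa m(y)$.
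\item\label{f-M} The a priori probability on the tree, $M(x)$, is the probability that the output of a universal randomized generator of bits starts with $x$. The \emph{a priori complexity} $\KA(x)=-\log M(x)$ does not decrease when $x$ is extended, and $\KA(x)\le K(x)+O(1)$. If a fixed algorithm on input $i$ prints a sequence starting with $x$, then $\KA(x)\le K(i)+O(1)$. If $\beta$ is Martin-L\"of random for a computable measure $P$, then $M(\beta_{1:n})\eqa P(\beta_{1:n})$.
\item\label{f-nies} If $K^\beta(\alpha_{1:n})\le K^\beta(n)+O(1)$ for all $n$, then $K^{\pair{\beta,\alpha}}=K^\beta+O(1)$. This is the theorem of Nies and Hirschfeldt that $K$-trivial sequences are low for $K$, relativized to $\beta$ \cite{nies05,niesbook}.
\item We have
\begin{equation}\label{eq-I}
2^{I(\tilde u:\beta)-K(u)}\eqa\sum_y\frac{m^\beta(y)m(u,y)}{m(y)}\eqa\sum_y m^\beta(y)m(u|y^*).
\end{equation}
In the first relation, $\lea$ is shown in the proof of \cite[Theorem 4(c)]{ver}, and the opposite bound comes from the terms with $x=u$ in Definition~\ref{def-levin}. The second relation is item~\ref{f-sym}.
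\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th-crit}]
(a)$\Rightarrow$(b). The map $\tilde x\mapsto\widetilde{A(x)}$ is given by an algorithmic operator. Such an operator increases $I$ by at most a constant \cite[Theorem 5]{ver}.

(b)$\Rightarrow$(c). Let $A$ take the first component of a pair, let $x=y^*$, and use $K(y^*)=K(y)+O(1)$.

(c)$\Rightarrow$(a). By \eqref{eq-I} and (c),
$$
2^{I(\tilde u:\beta)-K(u)}\lea\sum_y m^\beta(y^*)m(u|y^*)\le\sum_z m^\beta(z)m(u|z)\lea m^\beta(u),
$$
where the last step is item 1. So $I(\tilde u:\beta)\le J(u:\beta)+O(1)$. The opposite inequality always holds.
\end{proof}

Condition (c) holds for the empty oracle by item~\ref{f-sym}. It also holds for every oracle that computes $0'$. Therefore sequences that are low for $K$ and sequences that absorb $0'$ are exact.

\section{A sufficient condition for exactness}

The Halting problem computes the a priori complexity of all strings with bounded error. It is enough that $\beta$ can do this for its own prefixes.

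\begin{theorem}\label{th-suff}
If $\beta$ computes a function that differs from $n\mapsto\KA(\beta_{1:n})$ by $O(1)$, then $\beta$ is exact. In particular, every sequence that is Martin-L\"of random for a computable measure is exact.
\end{theorem}

The case of random sequences is close to known results. It can also be derived from G\'acs' addition theorem for randomness tests \cite{gacs}, and formula \eqref{eq-f} below is akin to Miller's expression for complexity relative to a random oracle \cite{miller}. The second case of the proof follows the pattern by which Stephan \cite{stephan} and Franklin and Ng \cite{fn} compute $0'$ from certain random sequences. We need a lemma, which will also be used in the next section.

\begin{lemma}\label{lem}
If a $\beta$-program $p$ prints $y$ and has use $t$, then
$$
2^{-|p|}M(\beta_{1:t})\lea m(\beta_{1:t},y)\lea m(y).
$$
\end{lemma}

\begin{proof}
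Run the universal machine on random program bits. Answer its oracle queries with the output of the generator from item~\ref{f-M}, run on independent random bits, waiting whenever the required bit has not yet appeared. If the machine halts, print the prefix of the oracle up to the largest queried position, together with the result. This randomized algorithm prints $\pair{\beta_{1:t},y}$ with probability at least $2^{-|p|}M(\beta_{1:t})$. Now apply items 1 and~\ref{f-marg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-suff}]
Take a $\beta$-computable positive rational function $Q$ and an integer $C$ such that $Q(n)\le M(\beta_{1:n})\le CQ(n)$ for all $n\ge0$.

\emph{Case 1: the series $\sum_n m(\beta_{1:n})/Q(n)$ converges.} We claim that
\begin{equation}\label{eq-f}
m^\beta(u)\eqa\sum_n\frac{m(\beta_{1:n},u)}{Q(n)}.
\end{equation}
The right hand side is lower semicomputable with oracle $\beta$, and its sum over $u$ is finite by item~\ref{f-marg}. So it is $\lea m^\beta(u)$. The opposite bound is Lemma~\ref{lem} for a shortest $\beta$-program of $u$. By item~\ref{f-sym}, replacing $u$ with $u^*$ changes the right hand side by a bounded factor. Thus $\beta$ satisfies Theorem~\ref{th-crit}(c).

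\emph{Case 2: the series diverges.} We show that $\beta$ computes $0'$, and hence is exact. Let $M_s(x)$ be the probability that the output of the generator after $s$ steps starts with $x$. For $M_s(x)>0$ let
$$
R_s(x)=\sum_{z\text{ is a prefix of }x}\frac{m_s(z)}{M_s(z)}.
$$
Let $V_{s,i}$ be the finite set of minimal strings $x$, in the prefix order, with $M_s(x)>0$ and $R_s(x)\ge8^i$. The members of $V_{s,i}$ that extend a given $z$ are pairwise incomparable, so their total $M_s$-weight is at most $M_s(z)$. Hence
$$
8^i\sum_{x\in V_{s,i}}M_s(x)\le\sum_{x\in V_{s,i}}M_s(x)R_s(x)\le\sum_z m_s(z)\le1.
$$
When $i$ enters $0'$, say at stage $s$, add the weight $4^iM_s(x)$ to every $x\in V_{s,i}$. The total weight is at most $\sum_i2^{-i}$. So for these $i,s,x$ we have
\begin{equation}\label{eq-boost}
4^iM_s(x)\lea m(x)\lea M(x).
\end{equation}

Given $i$, use the oracle $\beta$ to find $n$ and $s_0$ such that
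$$
M_{s_0}(\beta_{1:k})\ge Q(k)/2\ \text{ for all }k\le n,\qquad
\sum_{k\le n}\frac{m_{s_0}(\beta_{1:k})}{Q(k)}\ge C8^i.
$$
They exist because the series diverges. Suppose that $i$ enters $0'$ at a stage $s\ge s_0$. Then $R_s(\beta_{1:n})\ge8^i$, so some prefix $x$ of $\beta_{1:n}$ belongs to $V_{s,i}$. For this prefix $M_s(x)\ge M(x)/(2C)$, which contradicts \eqref{eq-boost} if $i$ is large. Thus a large $i$ belongs to $0'$ only if it is enumerated before stage $s_0$, and $\beta$ computes $0'$.

The statement about random sequences follows from item~\ref{f-M}.
\end{proof}

\section{The gap theorem}

An exact sequence cannot be a mediocre compressor. Either it saves at most a constant number of bits, or it describes some string of complexity at least $n$ as cheaply as the number $n$ itself.

\begin{theorem}\label{th-gap}
Assume that $\beta$ is exact and is not low for $K$. Then there is $c$ such that for every $n$ there is $t$ with
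\begin{equation}\label{eq-gap}
\KA(\beta_{1:t})\ge n\qquad\text{and}\qquad K^\beta(n,t)\le K^\beta(n)+c.
\end{equation}
\end{theorem}

The idea is as follows. By Theorem~\ref{th-crit}(c), if we give a string $y$ some weight, then $m^\beta$ must give a proportional weight to $\pair{y,K(y)}$. When the approximation to $K(y)$ later drops, $m^\beta$ has to pay again. We try to collect strings for which it has paid very many times, and this attempt must fail. The strings on which it gets stuck remain complex forever, and they yield \eqref{eq-gap}. The nested procedures follow the decanter and golden run method of \cite{dhns,nies05}.

\begin{proof}
\emph{Tokens.} We describe an algorithm with oracle $\beta$ and an integer parameter $b\ge1$, to be chosen later. Let $L=2^{b+2}$. The algorithm creates \emph{tokens}. A token is a string $y=\pair{u_1,\dots,u_L,r}$, where $r$ is a serial number that makes all tokens different. At its creation a token receives a positive rational weight $\nu(y)$, which never changes. For a set $Y$ of tokens, $\nu(Y)$ is its total weight.

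An integer $k$ is a \emph{confirmed value} of a token $y$ if
$$
k\ge K(y)\qquad\text{and}\qquad m^\beta(y,k)\ge2^{-b}\nu(y).
$$
Confirmed values can be enumerated with oracle $\beta$. The \emph{height} of the value $k$ is $k+\log\nu(y)$. A token is \emph{$(j,d)$-good} if it has at least $j$ different confirmed values of height at least $d$.

\medskip
\emph{Procedures.} For $j=0,\dots,L$ we define a procedure $P_j(d,w,\eta,\bar u)$. Here $d\in\N$, the \emph{goal} $w$ and the \emph{tolerance} $\eta$ are positive rationals, and $\bar u$ is a list of $L-j$ strings. Whatever $b$ is, every call will have two properties:
\begin{itemize}
\item[(i)] The tokens created during the call, subcalls included, start with $\bar u$ and have total weight at most $w+\eta$. This holds even if the call never returns.
\item[(ii)] If the call returns, its result is a finite set of $(j,d)$-good tokens, created during the call, of total weight at least $w$.
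\end{itemize}

The procedure $P_0$ creates one token $\pair{\bar u,r}$ of weight $w$ and returns it.

The procedure $P_{j+1}(d,w,\eta,\bar u)$ lets $a=\eta/3$. It maintains a set $G$ and, for every $\beta$-program $p$, a set $W_p$ of wasted tokens. These sets are local to the call and are initially empty. The program $p$ is \emph{closed} once $\nu(W_p)\ge a2^{-|p|}$. The procedure enumerates all pairs $(p,q)$ of $\beta$-programs and starts a thread for each pair. Let $u$ be the output of $p$, and let $n$ be the output of $q$ regarded as a number. The thread $(p,q)$ repeats the following steps.
\begin{enumerate}
\item If $p$ is closed, stop the thread. Otherwise call
$$
P_j\big(d+n,\ a2^{-|p|-|q|},\ a2^{-i},\ (\bar u,u)\big),
$$
where $i=1,2,\dots$ counts the calls made by all threads of the current procedure. Let $Y$ be the result.
\item Wait until a confirmed value $k_y$ of height less than $d+n$ has been found for every $y\in Y$.
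\item Put each $y\in Y$ into $G$ if the height of $k_y$ is at least $d$, and into $W_p$ otherwise. If now $\nu(G)\ge w$, abort all threads and return $G$.
\end{enumerate}
The threads are dovetailed, except that steps 1 and 3 are never interrupted. In particular, all other threads are suspended until a subcall returns.

Let us verify (i) and (ii) by induction on $j$. They are obvious for $P_0$. A token put into $G$ has $j$ confirmed values of height at least $d+n$, and one more of height in $[d,d+n)$. This proves (ii).

For (i), only the weight bound needs a proof. Stop the computation at any moment. The tolerances of the subcalls add up to at most $a$, so it suffices to bound the sum of their goals by $w+2a$. Take the latest subcall of each thread. By Kraft's inequality the goals of these subcalls add up to at most $a$.

Call the remaining subcalls \emph{old}. The result of an old subcall was distributed in step 3 before its thread made the next subcall. When the latest of all subcalls began, we had $\nu(G)<w$. So old subcalls contributed less than $w$ to $G$. When the latest subcall of a thread $(p,\cdot)$ began, $p$ was not closed. So old subcalls contributed less than $a2^{-|p|}$ to $W_p$. The results of different subcalls are disjoint, and each weighs at least its goal. Hence the goals of the old subcalls add up to at most $w+a$, and (i) follows.

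\medskip
\emph{The choice of $b$.} The whole algorithm is the call $P_L(0,\frac12,\frac12,\text{empty list})$. Let $\nu_b$ be its weight function, extended by zero to strings that are not tokens. By (i), the function $\sum_b\nu_b/b^2$ has a finite sum. It is lower semicomputable with oracle $\beta$. By item 1 and Theorem~\ref{th-crit}(c),
$$
\nu_b(y)/b^2\lea m^\beta(y)\lea m^\beta(y,K(y)),
$$
with constants that do not depend on $b$. Fix $b$ so large that for every token $y$
\begin{equation}\label{eq-b}
m^\beta(y)\ge2^{-b}\nu(y)\qquad\text{and}\qquad m^\beta(y,K(y))\ge2^{-b}\nu(y).
\end{equation}
In particular, $K(y)$ is a confirmed value of every token $y$.

The main call does not return, since otherwise (ii) would give
$$
\sum_{y,k}m^\beta(y,k)\ge L\cdot2^{-b}\cdot\tfrac12=2.
$$
Among the calls that are made and never return, fix one with the least index. It has the form $P_{j+1}(d,w,\eta,\bar u)$, and all its subcalls return. Hence all its threads are started, and none is suspended forever. From now on we consider only this call.

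\medskip
\emph{A program that is never closed.} Let a $\beta$-program $p$ print $u$. Every $y\in W_p$ satisfies
$$
K(y)+\log\nu(y)\le k_y+\log\nu(y)<d,
$$
that is, $\nu(y)<2^dm(y)$. All these tokens have $u$ in the position that follows $\bar u$. By item~\ref{f-marg},
$$
\nu(W_p)\le2^d\sum_{y\in W_p}m(y)\le C\,m(u),
$$
where $C$ does not depend on $p$ or $u$. Since $\beta$ is not low for $K$, there is $u$ with $Cm(u)<a\,m^\beta(u)$. Fix a shortest $\beta$-program $p$ of this $u$. Then $p$ is never closed.

\medskip
\emph{Describing $t$.} Whenever a thread $(p,q)$ with this $p$ receives a set $Y$, search for $\beta$-programs $p_y$, one for each $y\in Y$, such that $p_y$ prints $y$ and $2^{-|p_y|}\ge2^{-b}\nu(y)$. They exist by \eqref{eq-b}. Let $t(Y)$ be the largest of their uses. Add the weight $a2^{-|p|-|q|}$ to the pair $\pair{n,t(Y)}$, where $n$ is the output of $q$. The resulting function $f(n,t)$ is lower semicomputable with oracle $\beta$, because $b$, the chosen call and $p$ are specified by finitely many bits. Its sum is at most the total weight of all tokens. Therefore $f\lea m^\beta$.

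Now let $n$ be arbitrary and let $q$ be a shortest $\beta$-program of $n$. The thread $(p,q)$ never stops. Each of its subcalls creates new tokens of weight at least $a2^{-|p|-|q|}$, so it makes only finitely many subcalls. Hence it waits forever in step 2 with some set $Y$. Let $t=t(Y)$. Then $f(n,t)\ge a2^{-|p|}m^\beta(n)$, so
$$
K^\beta(n,t)\le K^\beta(n)+O(1).
$$
Since the wait never ends, some $y\in Y$ has no confirmed value of height less than $d+n$. But $K(y)$ is confirmed, so $m(y)\le2^{-n}\nu(y)$. The use of $p_y$ is at most $t$, and Lemma~\ref{lem} gives
$$
2^{-b}\nu(y)M(\beta_{1:t})\le2^{-|p_y|}M(\beta_{1:t})\lea m(y)\le2^{-n}\nu(y).
$$
Thus $\KA(\beta_{1:t})\ge n-c_0$ for an integer $c_0$ that does not depend on $n$. Applying this to $n+c_0$ in place of $n$, we get \eqref{eq-gap}.
\end{proof}

\section{Exactness and the Halting problem}

\begin{theorem}\label{th-ce}
An enumerable set $\beta$ is exact if and only if
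$$
K^\beta=K+O(1)\qquad\text{or}\qquad K^\beta=K^{0'}+O(1).
$$
\end{theorem}

Both classes are well studied, see \cite{niesbook}. The first consists of the enumerable $K$-trivial sets. They are low, and some are non-computable. The sets in the second class are high, and some do not compute $0'$. In particular, no enumerable set that is neither low nor high is exact.

\begin{proof}
In both cases Theorem~\ref{th-crit}(c) holds. Conversely, let $\beta$ be exact and not low for $K$. Let $\beta^s$ be the part of $\beta$ enumerated by stage $s$. Given $n$, take $t$ from Theorem~\ref{th-gap}. From $t$ and the oracle $\beta$ we can find a stage $s$ with $\beta^s_{1:t}=\beta_{1:t}$.

Suppose that some $i\le n$ enters $0'$ at a stage $s'\ge s$. The sequence $\beta^{s'}$ can be computed from $i$ without an oracle, and it starts with $\beta_{1:t}$. By item~\ref{f-M},
$$
n\le\KA(\beta_{1:t})\le K(i)+O(1)\le2\log n+O(1),
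$$
which is false for large $n$. So for large $n$ the enumeration of $0'_{1:n}$ is complete at stage $s$. Consequently
$$
K^\beta(0'_{1:n})\le K^\beta(n,t)+O(1)\le K^\beta(n)+O(1).
$$
By item~\ref{f-nies}, $\beta$ absorbs $0'$. As $0'$ computes $\beta$, this means that $K^\beta=K^{0'}+O(1)$.
\end{proof}

A sequence has \emph{PA degree} if it computes a complete consistent extension of Peano arithmetic. Equivalently, it computes a member of every nonempty effectively closed set of binary sequences.

\begin{theorem}\label{th-pa}
Let $\beta$ have PA degree and let $h_n=0'_{1:n}$. Then:
(a) $I(\tilde h_n:\beta)\ge K(h_n)-K^\beta(n)-O(1)$.
(b) $\beta$ is exact if and only if it absorbs $0'$.
\end{theorem}

The halving construction in the proof is Levin's \cite{forbidden}. We add an accounting of weights that loses only a constant, which is the precision that item~\ref{f-nies} requires.

\begin{proof}
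(a) For each $n\ge1$ let $\ell_n=2^{n+1}$. We maintain a string $z$, initially empty, and the set $C$ of its extensions of length $\ell_n$. At stage $s$, as long as $m_s(C)>2^{-n}$, we append a bit to $z$ so as to keep the $m_s$-lighter half of $C$. The discarded halves are disjoint, and each has $m$-weight greater than $2^{-n-1}$. So fewer than $\ell_n$ bits are ever appended. Let $C_{n,s}$ be the set $C$ at the end of stage $s$, and let $C_n\ne\emptyset$ be its final value. Then $m_s(C_{n,s})\le2^{-n}$ for all $s$.

Let $h_{n,s}$ be the stage $s$ approximation to $h_n$. For $h$ of length $n$ define
$$
f(h,y)=\sup\{m_s(y)\mid h_{n,s}=h,\ y\in C_{n,s}\},
$$
where $\sup\emptyset=0$. This function is lower semicomputable. The approximation $h_{n,s}$ takes at most $n+1$ values, each on an interval of stages. Suppose that it equals $h$ from stage $s'$ to stage $s''$, where $s''=\infty$ and $m_\infty=m$ for the final value. Then
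$$
\sum_yf(h,y)\le m_{s''}(C_{n,s'})\le2^{-n}+\sum_{|y|=\ell_n}\big(m_{s''}(y)-m_{s'}(y)\big).
$$
For a fixed $n$ the intervals are disjoint, and the lengths $\ell_n$ are all different. Hence
$$
\sum_{h,y}f(h,y)\le\sum_n(n+1)2^{-n}+\sum_ym(y)<\infty.
$$
For $y\in C_n$ we get $m(y)=f(h_n,y)\lea m(h_n,y)$. By item~\ref{f-sym} this means that $K(h_n|y^*)=O(1)$.

The concatenations $y_1y_2\ldots$ with $y_n\in C_n$ form a nonempty effectively closed set, so $\beta$ computes one of them. Then $m^\beta(n)\lea m^\beta(y_n)$, and the term $y=y_n$ in \eqref{eq-I} proves (a).

(b) If $\beta$ is exact, then (a) gives $K^\beta(h_n)\le K^\beta(n)+O(1)$, and item~\ref{f-nies} applies. The converse holds for all sequences.
\end{proof}

\section{The class of exact sequences}

Levin asked whether the sequences with $I(\beta:\beta)<\infty$ are just those that are low for $K$. Hirschfeldt and Weber \cite{hw} found a counterexample, and Herbert \cite{herbert} found continuum many. Item (a) below shows that no counterexample is exact. Item (c) shows that $0'$ in \cite[Theorem 4(c)]{ver} cannot be replaced by any sequence that does not compute it.

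\begin{theorem}\label{th-last}
(a) A sequence $\beta$ is low for $K$ if and only if it is exact and $I(\beta:\beta)<\infty$.
(b) The exact sequences have probability 1 under every computable measure, but form a meager set.
(c) All sequences that compute $\rho$ are exact if and only if $\rho$ computes $0'$.
\end{theorem}

\begin{proof}
(a) If $\beta$ is low for $K$, then it is exact and $2^{I(\beta:\beta)}\lea\sum_{x,y}m(x,y)\le1$. If $\beta$ is exact and not low for $K$, take $t$ from Theorem~\ref{th-gap}. The term $x=y=\beta_{1:t}$ in Definition~\ref{def-levin} gives $I(\beta:\beta)\ge n-4\log n-O(1)$ for every $n\ge1$.

(b) The first claim follows from Theorem~\ref{th-suff}. Only countably many sequences are low for $K$ \cite{niesbook}. So by Theorem~\ref{th-gap} it suffices to show, for each $c$, that the set $E_c$ of sequences satisfying its conclusion with the constant $c$ is nowhere dense.

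Fix a string $x_0$. Let $\ell=\lceil3\log n\rceil$, where $n$ is so large that $K^\beta(n)+c\le\ell$ for all $\beta$. Given $x_i$, search for an extension $x_{i+1}$ of $x_i$ and a program of length at most $\ell$, not selected before, with the following property. With oracle $x_{i+1}$, and without queries beyond its end, the program prints a pair $\pair{n,t}$ with $t\le|x_{i+1}|$. The search succeeds fewer than $2^{\ell+1}$ times. The last string $x$ in the chain is determined by $x_0$, $n$ and the number of successes. Therefore $\KA(x)=O(\log n)$, which is less than $n$ for large $n$.

Let $\beta$ extend $x$, and let a $\beta$-program of length at most $\ell$ print $\pair{n,t}$. This program has been selected, as otherwise the search would succeed once more. Hence $t\le|x|$ and $\KA(\beta_{1:t})\le\KA(x)<n$. So no extension of $x$ belongs to $E_c$.

(c) If $\rho$ computes $0'$, then so does every sequence that computes $\rho$. Assume that it does not. We use two classical theorems in relativized form.
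\begin{itemize}
\item If $\rho$ does not compute $\alpha$, then some sequence $\pi$ of PA degree computes $\rho$ but not $\alpha$ (Jockusch and Soare \cite{js}).
\item If $\pi$ does not compute $\alpha$, then there is $\beta$ computing $\pi$ such that $\pair{\beta,\alpha}$ computes the jump $\beta'$ (Posner and Robinson \cite{pr}).
\end{itemize}
Apply both with $\alpha=0'$. The resulting $\beta$ computes $\rho$ and has PA degree. Given $n$, the oracle $\beta'$ can find a string $x_n$ with $K^\beta(x_n)\ge n$. Thus $K^{\pair{\beta,0'}}(x_n)=O(\log n)$, and $\beta$ does not absorb $0'$. By Theorem~\ref{th-pa} it is not exact.
\end{proof}

\begin{remark}
The constant in the definition of exactness has to depend on $\beta$ even for sequences that compute $0'$, unless the reduction is fixed. Indeed, the set of $\beta$ with $I(\tilde u:\beta)\le J(u:\beta)+c$ for all $u$ equals
$$
\bigcap_{u,k}\Big(\{\beta\mid K^\beta(u)<k\}\cup\{\beta\mid I(\tilde u:\beta)\le K(u)-k+c\}\Big).
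$$
In each union the first set is open and the second is closed, so the intersection is a $G_\delta$ set. It is meager by (b), and therefore it is not dense. But the sequences that compute $0'$ are dense.
\end{remark}

It remains open whether the class of all exact sequences has a description as explicit as those in Theorems~\ref{th-ce} and~\ref{th-pa}.

\end{document}
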